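# Certified Defense against Unrestricted Attacks for Any Learner, with Almost No Extra Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who queries a deployed classifier can discover errors caused by its particular training set. Adding noise to the outputs delays this, but surviving $T$ queries that way multiplies the number of training labels by about $\sqrt T$. We show that this cost need not be paid in labels. Given any learning algorithm that uses $n$ examples, we build a stateful defense that uses $n\cdot\mathrm{polylog}(nT)$ labels. With high probability, it misclassifies no queried input unless the original learner already misclassifies that input with probability above $1/3$. The guarantee holds at finite sample size, for every model, input space and data distribution, against computationally unbounded attackers. The defense also needs unlabeled inputs, which it can collect from its own traffic without knowing which users are honest. If a constant fraction of the traffic is honest, its entire initial dataset has size polylogarithmic in $T$. The proof rests on a new concentration inequality showing that a partly leaked training set can be repaired by reweighting it and guessing a few labels. This defense takes exponential time. We also give a polynomial-time defense whose label count is cubic in $n$ and polylogarithmic in $T$.

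## 1 Introduction

In an unrestricted adversarial attack, any input that receives a confident wrong label counts as a success (Song et al., 2018; Brown et al., 2018). Anonymous (2019) proposed a way to certify black-box defenses against such attacks, using two conditions. *Defensibility* says that no fixed input is likely to fool a freshly trained model. *Query privacy* says that each answer reveals little about the trained parameters. For linear models with Gaussian output noise, they certify a number of queries quadratic in the sample size, and they give a matching attack on that defense. They leave open how to obtain finite-sample guarantees for complex models, and how to design better defenses. Defenses that remember past queries have also been proposed (Chen et al., 2019), but adaptive attacks have broken them (Feng et al., 2023).

The best general guarantees we know come from adaptive data analysis, by treating a training set of size $n$ as a single record. A noisy vote among independently trained models answers $T$ queries with $\tilde O(n\sqrt T)$ labeled examples (Bassily et al., 2016; Feldman & Steinke, 2017). On a finite input space $\mathcal X$, private multiplicative weights (Hardt & Rothblum, 2010) needs $\tilde O(n^{3/2}\sqrt{\log|\mathcal X|})$. The mechanisms of Gribelyuk et al. (2026b) improve the dependence on accuracy, but give these same two rates at constant accuracy. All of these approaches lose a factor that is polynomial in $T$ or in $n$.

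**We reduce the label overhead to a polylogarithmic factor, for every learner.** Our defense estimates, at each queried input, the vote of an infinite ensemble of models trained on independent datasets. The attacker can therefore exploit only errors that it could have found without querying. Query privacy does not have to be verified, and defensibility is needed only with constant probability.

The remaining cost is paid in unlabeled inputs. These may be mixed with polynomially many inputs supplied by the attacker, so they can be taken from the query stream. Unlabeled data is known to help with robustness to bounded perturbations (Carmon et al., 2019; Attias et al., 2022). Reusing queries as data is an idea from private everlasting prediction (Naor et al., 2023; Stemmer, 2024), where accuracy is required on queries drawn from the data distribution. Our certificate covers the attacker's own queries.

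We borrow the estimator–corrector–learner hierarchy of Gribelyuk et al. (2026a;b), including the coupled updates and shared potential of the second paper. Their analysis reweights individual records. Our main new tool, Lemma 1, works inside a training set and applies to arbitrary functions of all its $n$ examples. It is an inequality in the spirit of reverse hypercontractivity (Mossel et al., 2013).

## 2 Problem definition

### 2.1 Classification

Let $\mathcal X$ be any input space, $\mathcal Y=\{-1,1\}$ and $\mathcal Z=\mathcal X\times\mathcal Y$. Examples are drawn from an unknown distribution $P$ on $\mathcal Z$ with input marginal $P_{\mathcal X}$. Correctness is judged by an oracle classifier $y^*:\mathcal X\to\mathcal Y$. Training labels may be noisy. All maps are assumed measurable, and $P^nF$ denotes the mean of $F$ under $P^n$.

A *learner* $\mathcal A$ maps a training set $D\in\mathcal Z^n$ and an input $x$ to a possibly random output $\mathcal A(D,x)\in\{-1,0,1\}$, where $0$ means no response. For example, $\mathcal A$ may train a deep network and threshold its confidence.

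### 2.2 Performance evaluation

Over $D\sim P^n$ and the learner's randomness, define

$$\mathrm{err}(x)=\Pr[\mathcal A(D,x)=-y^*(x)],\qquad \mathrm{miss}(x)=\Pr[\mathcal A(D,x)\ne y^*(x)].$$

The learner's *clean miss rate* is $\varepsilon=\mathbb E_{x\sim P_{\mathcal X}}\mathrm{miss}(x)$. We call an input $x$ *defensible* if $\mathrm{err}(x)\le 1/3$.

If a learner is $t$-defensible in the sense of Anonymous (2019) with $t\ge\ln 3$, and abstains within the corresponding margin, then every input is defensible. We do not assume this. Our certificate covers whichever inputs are defensible.

### 2.3 The attack-defense protocol

> **Protocol 1. Attack and defense with honest users**
>
> The attacker knows $P$, $y^*$, $\mathcal A$ and the defense algorithm. A set $H\subseteq\{1,\dots,T\}$ of honest rounds is fixed in advance. It may be empty, and the defender does not know it.
>
> 1. The defender privately receives i.i.d. labeled examples from $P$, and $N_0$ further i.i.d. inputs from $P_{\mathcal X}$.
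> 2. In each round $s=1,\dots,T$:
>    - If $s\in H$, an honest user submits a fresh $x_s\sim P_{\mathcal X}$. The attacker sees neither this input nor its answer.
>    - Otherwise, the attacker submits any $x_s$, chosen using the answers it has received.
>    - The defender returns $\hat y_s\in\{-1,0,1\}$ and may update its state.

**Definition 1.** A defense is *$(T,\delta)$-certified* if, for every $P$, $y^*$ and attacker, with probability at least $1-\delta$ there is no round $s\le T$ in which $x_s$ is defensible and $\hat y_s=-y^*(x_s)$.

## 3 A certified defense for every learner

All proofs are in the appendix. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

### 3.1 Certifying the defense

The defense sets aside each query with probability $\beta\in[0,1]$, declines to answer it, and keeps it as unlabeled data. Let $h(s)$ be the number of honest rounds before round $s$, and let $\Lambda=\ln(8nT/\delta)$.

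**Condition 1 (supply of inputs).** For every $1\le s\le T$, we have $N_0+\beta h(s)\ge Cn\sqrt s\,\Lambda^6$.

**Theorem 1.** *For every learner with sample size $n$, every $T\ge1$ and every $\delta\in(0,1/2)$, there is a defense using $O(n\Lambda^5)$ labeled examples such that, under Condition 1:*

1. *it is $(T,\delta)$-certified;*
2. *in each honest round it returns $y^*(x_s)$ with probability at least $1-6\varepsilon-\beta-\delta$, whatever the attacker does.*

**Corollary 1.** *The conclusions of Theorem 1 hold in each of the following cases.*

- *The defender can sample from $P_{\mathcal X}$, or has $N_0\ge Cn\sqrt T\Lambda^6$ unlabeled inputs. Then one can take $\beta=0$.*
- *Honest traffic satisfies $h(s)\ge\gamma s-2$ for some $\gamma\in(0,1]$, and $N_0\ge Cn^2\Lambda^{12}/(\beta\gamma)$ with $\beta>0$.*

In the second case, the distribution is unknown and the whole initial dataset grows only polylogarithmically with the lifetime $T$.

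### 3.2 Estimating the infinite ensemble

For an input $x$, define

$$q_x(D)=\tfrac12\big(1+\mathbb E[\mathcal A(D,x)\mid D]\big).$$

Given an estimate $a$ of $P^nq_x$ within $1/12$, the defense returns $\operatorname{sign}(2a-1)$ if $|2a-1|>1/2$, and returns $0$ otherwise. It therefore suffices to estimate the means of adaptively chosen functions of a whole training set.

A *pool* consists of lists $U_1,\dots,U_B$, each with at most $N$ inputs. Each list contains $n$ *clean* inputs at unknown positions. All clean inputs are independent draws from $P_{\mathcal X}$. The other entries are arbitrary but fixed in advance.

**Theorem 2.** *Let $\mathcal Y$ be any finite label set, let $\alpha,\delta\in(0,1/2)$, and put $\Lambda_*=\ln(8nNT|\mathcal Y|/(\alpha\delta))$. There is a mechanism using*

$$O(n\Lambda_*^5/\alpha^2)\ \text{labeled examples}\quad\text{and a pool of}\quad B=O(\sqrt T\,\Lambda_*^4/\alpha^2)\ \text{lists}$$

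*with the following guarantee. For every $P$ and every analyst who adaptively submits $q_1,\dots,q_T:\mathcal Z^n\to[0,1]$, with probability at least $1-\delta$ every answer is within $\alpha$ of $P^nq_t$.*

The analyst may know $P$. It has access to the labeled data and the clean inputs only through the answers.

### 3.3 Repairing a leaked training set

Arrange $2mn$ labeled examples in an array $S$ with $n$ rows, and let $\hat P_i$ be the empirical distribution of row $i$. Choosing one entry from each row gives a training set. If the attacker has learned something about $S$, all of these training sets may be misleading.

We therefore also allow row $i$ to use a fresh example $u_i$, with a small weight:

$$\nu_{S,u}=\bigotimes_{i=1}^n\big(\hat P_i+e^{-L}\delta_{u_i}\big),\qquad V_S(F)=\mathbb E_{u\sim P^n}\ln\int e^F\,d\nu_{S,u}. \tag{1}$$

Here $\delta_{u_i}$ is a point mass. The weight $e^{-L}$ will pay for guessing both the position of $u_i$ in the pool and its label.

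**Lemma 1 (repair inequality).** *Let $L\ge3$ and let the entries of $S$ be i.i.d. from $P$. For every bounded $F:\mathcal Z^n\to\mathbb R$ and every $r\ge0$,*

$$\Pr_S\big[V_S(F)\le P^nF-r\big]\le\exp\Big(-\frac{mr}{30L}\Big).$$

The bound depends on neither $n$ nor the size or structure of $F$. An attacker who chooses $F$ using $k$ bits about $S$ can create a deficit of only about $kL/m$. Each update of our mechanism uses up a fixed amount of deficit. For large enough $m$, the updates at one level of the hierarchy therefore leak too little to cause equally many updates at the next.

### 3.4 The mechanism

Set

$$J=\lceil\log_2(2T)\rceil,\quad \Delta=\frac{\alpha}{8J},\quad \kappa=\frac{\Delta^2}{100},\quad \rho=\frac{\kappa}{n+\kappa},\quad L=\ln\frac{nN|\mathcal Y|}{\kappa},\quad m=\Big\lceil\frac{CL\Lambda_*}{\kappa}\Big\rceil .$$

Split the labeled data into independent $n\times 2m$ arrays $S_0,\dots,S_J$, one for each *level*. Let $\hat P_{j,i}$ be the empirical distribution of row $i$ of $S_j$, and define

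$$\pi_{j,b}=\bigotimes_{i=1}^n\Big((1-\rho)\hat P_{j,i}+\rho\,\mathrm{Unif}(U_b\times\mathcal Y)\Big).$$

Level $j$ keeps a function $F_j:\mathcal Z^n\to\mathbb R$, initially zero. Its estimate for a query $q$ is

$$a_j(q)=\frac1B\sum_{b=1}^B\frac{\int q\,e^{F_j}d\pi_{j,b}}{\int e^{F_j}d\pi_{j,b}}. \tag{2}$$

*Edge* $e\in\{1,\dots,J\}$ joins levels $e-1$ and $e$. The noise scale $\tau$ below is fixed in Appendix A.3.

> **Protocol 2. Answering a query $q$**
>
> 1. *Scan.* For every $j$, compute $\tilde a_j=a_j(q)+\mathcal N(0,\tau^2)$ with fresh noise.
> 2. *Update.* If $|\tilde a_e-\tilde a_{e-1}|>\Delta$ for some edge, take the smallest such $e$ and let $\sigma=\operatorname{sign}(\tilde a_e-\tilde a_{e-1})$. Set
> $$F_{e-1}\leftarrow F_{e-1}+\Delta\sigma q,\qquad F_e\leftarrow F_e-\tfrac12\Delta\sigma q.$$
> Halt if this is the $2T$-th update overall. Otherwise return to step 1.
> 3. *Release.* Output the point nearest to $\tilde a_0$ on the uniform grid that divides $[0,1]$ into $\lceil 2/\alpha\rceil$ intervals.

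The integrals are finite sums. In Theorem 1 they range over $\exp(O(n\Lambda))$ training sets.

### 3.5 A polynomial-time defense

With more labels and an uncontaminated supply of inputs, the enumeration can be avoided.

**Theorem 3.** *Let $\mathcal Y=\{-1,1\}$ and $\Lambda_\circ=\ln(8nT/(\alpha\delta))$. The guarantee of Theorem 2 can be achieved with $O(n^3\Lambda_\circ^2/\alpha^4)$ labeled examples, $O(n\sqrt T\Lambda_\circ/\alpha^2)$ i.i.d. unlabeled inputs, and $\mathrm{poly}(n,T,1/\alpha,\Lambda_\circ)$ operations and evaluations of queries.*

*Consequently, every polynomial-time learner has a polynomial-time defense with these data requirements, at $\alpha=1/12$, that satisfies both conclusions of Theorem 1 with $\beta=0$.*

Huh (2026) gives an efficient mechanism for statistical queries on distributions that are dense with respect to a known prior. Viewing training sets as records would make the density ratio as large as $2^n$. We instead combine a hybrid argument with boosting (Trevisan et al., 2009) and holdout reuse (Dwork et al., 2015).

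## 4 Rate analysis and optimality

### 4.1 Lower bounds

Fix a known $P_{\mathcal X}$ and any family of problems $(P,y^*)$ with this marginal. Define two label complexities, each required to hold throughout the family.

- $n^*(\varepsilon)$ is the least sample size of a learner for which every input is defensible and the clean miss rate is at most $\varepsilon$.
- $\ell^*(\varepsilon,T,\delta)$ is the least number of labels used by a defense that, for every $H$ and every attacker, makes no error with probability $1-\delta$ and answers each honest query correctly with probability $1-\varepsilon$.

**Proposition 1.** *If $0<\delta\le\min(\varepsilon,1/3)$ and $1\le n^*(\varepsilon)<\infty$, then*

$$n^*(7\varepsilon)\ \le\ \ell^*(7\varepsilon,T,\delta)\ \le\ C\,n^*(\varepsilon)\ln^5\frac{8n^*(\varepsilon)T}{\delta}.$$

Defensibility thus characterizes the label complexity of black-box security, up to logarithms and a constant factor in the miss rate. The amount of unlabeled data in Theorem 2 is also nearly optimal.

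**Proposition 2.** *Let $n\ge4$ and let $T$ be sufficiently large. Any mechanism achieving the guarantee of Theorem 2 on all input spaces, with $\alpha=1/12$ and $\delta=1/10$, needs $\Omega(n\sqrt T)$ labeled and unlabeled examples in total.*

### 4.2 Rate summary and comparison

The table assumes constant accuracy and omits logarithmic factors in $n$, $T$ and $1/\delta$.

| Method | Labels | Initial unlabeled inputs | Polynomial time |
|---|---|---|---|
| Noisy vote | $n\sqrt T$ | none | yes |
| Private multiplicative weights | $n^{3/2}\sqrt{\log\lvert\mathcal X\rvert}$ | none | no |
| Theorem 1, no honest traffic | $n$ | $n\sqrt T$ | no |
| Theorem 1, honest fraction $\gamma$ | $n$ | $n^2/(\beta\gamma)$ | no |
| Theorem 3 | $n^3$ | $n\sqrt T$ | yes |

For a concrete case, take $\mathcal X=[-1,1]^d$, $w^*=\mathbb E[yx]$ and $y^*(x)=\operatorname{sign}\langle w^*,x\rangle$, with $\mathrm{Cov}(yx)\preceq I$. Consider the learner that estimates $w^*$ by averaging and abstains when its score has magnitude at most $\theta$. By Chebyshev's inequality, every input is defensible once $n\ge3d/\theta^2$. Theorem 1 then uses $\tilde O(d/\theta^2)$ labels. The corresponding rate for output noise in Anonymous (2019) is of order $\sqrt T\,d/\theta^2$.

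## 5 Discussion

Given enough unlabeled inputs, protecting a learner against adaptive queries takes almost no more labels than protecting it against one input chosen in advance. Honest users can supply those inputs during deployment.

The result has three limits. It does not remove errors that the learner makes systematically, and it gives no test for whether a particular input is defensible. The honest inputs that the defense stores must stay hidden from the attacker. Finally, the nearly optimal label count is achieved only in exponential time. Whether one defense can be both efficient and nearly optimal in labels remains open.

## A Appendix

### A.1 Proof of the repair inequality

Put $\lambda=1/(30L)$. We first treat one row with two entries.

**Lemma 2.** *For bounded $f:\mathcal Z\to\mathbb R$, let*

$$g_f(z,z')=\mathbb E_{u\sim P}\ln\Big(\tfrac12e^{f(z)}+\tfrac12e^{f(z')}+e^{-L}e^{f(u)}\Big)-Pf.$$

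*For independent $z,z'\sim P$, we have $\mathbb E\,e^{-\lambda g_f(z,z')}\le1$.*

*Proof.* Let $\chi$ clip a real number to $[-L,L]$, and let

$$M(a,b)=\ln\frac{e^a+e^b}{2}=\frac{a+b}{2}+\ln\cosh\frac{a-b}{2}.$$

For real $a,b,c$, put

$$d_1=\chi(M(b,c)-a),\qquad d_2=\chi(M(a,c)-b),\qquad d_3=\chi(M(a,b)-c).$$

We claim that

$$d_1+d_2+d_3\ge\lambda(d_1^2+d_2^2+d_3^2). \tag{3}$$

By symmetry assume $a\le b\le c$, and let $v=c-a$.

*Case $v\le L$.* Since $M$ lies between its arguments, no clipping occurs and $|d_i|\le v$. The linear terms in the sum cancel, so $\sum d_i\ge\ln\cosh(v/2)$.

For $v\le1$, this is at least $\ln(1+v^2/8)\ge v^2/9$. For $v\ge1$, it is at least $v/9$ by convexity. Either way,

$$\sum d_i\ge\frac{v^2}{10L}\ge\lambda\sum d_i^2.$$

*Case $v>L$.* We have $M(a,b)\ge\max(a,b)-\ln2$. Since $\chi$ is nondecreasing and 1-Lipschitz,

$$d_1\ge L-\ln2,\qquad d_2\ge\chi(c-b)-\ln2,\qquad d_3\ge\chi(b-c)-\ln2.$$

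As $\chi$ is odd and $L\ge3$, we get $\sum d_i\ge L-3\ln2\ge L/10\ge\lambda\sum d_i^2$. This proves (3).

Now take $z,z',u$ i.i.d. from $P$, and let $R=\chi\big(M(f(z),f(z'))-f(u)\big)$. Exchangeability and (3) give $\mathbb ER\ge\lambda\mathbb ER^2$. Since $|\lambda R|\le1$,

$$\mathbb Ee^{-\lambda R}\le1-\lambda\mathbb ER+\lambda^2\mathbb ER^2\le1.$$

Finally,

$$g_f(z,z')\ge\mathbb E_u\max\{M(f(z),f(z'))-f(u),\,-L\}\ge\mathbb E_uR.$$

Jensen's inequality completes the proof. ∎

*Proof of Lemma 1.* Write row $i$ as $m$ pairs $(z_{ik},z'_{ik})$, and let $\nu_i=\hat P_i+e^{-L}\delta_{u_i}$. Let $F^{(i)}$ be $F$ with its last $n-i$ arguments averaged under $P$. Define

$$W_i=\ln\int e^{F^{(i)}}d\nu_1\cdots d\nu_i .$$

Then $W_0=P^nF$ and $\mathbb E_uW_n=V_S(F)$.

Let $\mu_{i-1}$ be the probability measure proportional to $e^{F^{(i-1)}}\nu_1\otimes\cdots\otimes\nu_{i-1}$, and put

$$f_i(z)=\int\big(F^{(i)}(\zeta,z)-F^{(i-1)}(\zeta)\big)\,d\mu_{i-1}(\zeta).$$

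We have $Pf_i=0$. Also, $f_i$ depends only on the rows before $i$ and on $u_1,\dots,u_{i-1}$. Jensen's inequality under $\mu_{i-1}$, followed by concavity of the logarithm, gives

$$W_i-W_{i-1}\ \ge\ \ln\int e^{f_i}d\nu_i\ \ge\ \frac1m\sum_{k=1}^m\ln\Big(\tfrac12e^{f_i(z_{ik})}+\tfrac12e^{f_i(z'_{ik})}+e^{-L}e^{f_i(u_i)}\Big).$$

Sum over $i$ and average over $u$, integrating $u_i$ first in the $i$-th term. This yields

$$m\big(V_S(F)-P^nF\big)\ge\mathbb E_u\sum_{i,k}g_{f_i}(z_{ik},z'_{ik}).$$

By Jensen's inequality again,

$$\mathbb E_S\,e^{-\lambda m(V_S(F)-P^nF)}\le\mathbb E_u\mathbb E_S\prod_{i,k}e^{-\lambda g_{f_i}(z_{ik},z'_{ik})}.$$

Given $u$ and the earlier rows, $f_i$ is fixed and the pairs in row $i$ are independent. Applying Lemma 2 to rows $n,n-1,\dots,1$ shows that the right side is at most $1$. Markov's inequality gives the lemma. ∎

### A.2 Generalization from noisy releases

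We use two published results about datasets of $B$ records.

- **Gaussian composition** (Bun & Steinke, 2016). Suppose $K$ adaptively chosen statistics each change by at most $1/B$ when one record is replaced. Releasing them with independent $\mathcal N(0,\tau^2)$ noise is $(\varrho+2\sqrt{\varrho\ln(1/\delta')},\delta')$-differentially private for every $\delta'\in(0,1)$, where $\varrho=K/(2B^2\tau^2)$.
- **Transfer** (Bassily et al., 2016, Theorem 7.2 of the full version). Let $\epsilon'\in(0,1/3)$, $\delta'\in(0,\epsilon'/4)$ and $B\ge\epsilon'^{-2}\log(4\epsilon'/\delta')$. Suppose an $(\epsilon',\delta')$-private algorithm on i.i.d. records outputs a $[0,1]$-valued function of a record. Then its empirical and population means differ by at least $18\epsilon'$ with probability at most $\delta'/\epsilon'$.

**Lemma 3.** *Let $\xi,\delta\in(0,1/2)$ and $B\ge C\sqrt K\,\xi^{-2}\ln(K/(\xi\delta))$. There is a noise scale $\tau$ with the following property. For at most $K$ releases as above on i.i.d. records, with probability at least $1-\delta$:*

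1. *every noise term has magnitude at most $\xi$;*
2. *each of at most $K$ functions with values in $[0,1]$, chosen from the releases by a fixed rule, has empirical mean within $\xi$ of its population mean.*

*Proof.* Take $\tau=\xi/\sqrt{2\ln(4K/\delta)}$. The Gaussian tail bound gives item 1 except with probability $\delta/2$.

Put $\epsilon'=\xi/18$ and $\delta'=\epsilon'\delta/(2K)$. By composition and the bound on $B$, the releases are $(\epsilon',\delta')$-private. Apply the transfer theorem to each function and take a union bound. ∎

### A.3 Proof of Theorem 2

We have $J,L=O(\Lambda_*)$ and $L\ge3$. The number of labels is $2mn(J+1)=O(n\Lambda_*^5/\alpha^2)$.

There are at most $3T$ scans. Choose $\tau$ and $B$ by Lemma 3 with $K=3T(J+1)$, $\xi=\Delta/200$ and failure probability $\delta/2$. This requires only $B=O(\sqrt T\Lambda_*^4/\alpha^2)$. Fix the analyst's randomness.

Let $k_e$ be the total number of updates at edge $e$, and set

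$$k_0=T,\qquad k_{J+1}=0,\qquad w_j=k_j+k_{j+1}+1.$$

The *test functions* of level $j$ are its final $F_j$ and, when $j=J$, also the functions $\pm\Delta q_t$ for all submitted queries. Each satisfies $\|F\|_\infty\le\Delta w_j$. There are at most $J+1+2T\le K$ test functions in total. Define

$$\Psi_j(F)=\frac1B\sum_{b}\ln\int e^Fd\pi_{j,b}-P^nF.$$

Steps 1 and 2 show that, with probability at least $1-\delta$, all noise terms have magnitude at most $\Delta/4$ and

$$\Psi_j(F)\ge-3\kappa w_j\quad\text{for every level $j$ and each of its test functions $F$.} \tag{4}$$

**Step 1: The labeled arrays.** The *trace* of level $j$ lists the scan number, edge and sign of each update at an edge touching that level. For $j=0$, it also lists each released answer with its scan number. The trace has at most $w_j-1$ entries, each from a set of size at most $G=24T/\alpha$.

Condition on the pool, all noise terms and all arrays other than $S_j$. The trace then determines all updates, answers and queries. Indeed, in each scan, the comparisons at edges not touching level $j$ can be recomputed without $S_j$. If no lower edge triggers an update, the trace says whether an edge touching level $j$ does, and with which sign. A released answer is computed from level $0$ when $j>0$, and read from the trace when $j=0$.

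Each possible trace therefore specifies at most $2T+1$ test functions, which do not depend on $S_j$. For traces of length $k$, apply Lemma 1 with $r=\kappa(k+1)$. The total failure probability, over all levels and traces, is at most

$$(J+1)(2T+1)\sum_{k\ge0}G^ke^{-\lambda m\kappa(k+1)}\le\delta/2,$$

since $\lambda m\kappa\ge C\Lambda_*/30$. Outside this event, every test function of level $j$ satisfies

$$V_{S_j}(F)\ge P^nF-\kappa w_j. \tag{5}$$

**Step 2: The pool.** For the analysis, give the clean inputs labels drawn from the conditional law of $P$. The clean examples of list $b$ form a record $u^{(b)}\sim P^n$, and these records are independent.

Condition on all labeled arrays. The functions $F_j$ and the queries are determined by the earlier noisy values $\tilde a_j$. Given those values, replacing one record changes (2) by at most $1/B$. So Lemma 3 applies.

For a test function $F$ of level $j$, define

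$$\phi(u)=\max\Big\{\ln\int e^Fd\nu_{S_j,u}-\kappa,\ -\Delta w_j\Big\}.$$

This function is determined by the noisy values. The total mass of $\nu_{S_j,u}$ is $(1+e^{-L})^n\le e^\kappa$, so $|\phi|\le\Delta w_j$. Rescale $\phi$ to $[0,1]$ and apply Lemma 3. Except with probability $\delta/2$, the noise bound holds and, for all test functions,

$$\frac1B\sum_b\phi(u^{(b)})\ \ge\ P^n\phi-2\Delta w_j\xi\ \ge\ V_{S_j}(F)-\kappa-\kappa w_j. \tag{6}$$

The uniform distribution on $U_b\times\mathcal Y$ gives each $u_i^{(b)}$ mass at least $1/(N|\mathcal Y|)$. Also $\rho/(1-\rho)=\kappa/n$. Hence, as measures,

$$\pi_{j,b}\ge(1-\rho)^n\nu_{S_j,u^{(b)}}\ge e^{-\kappa}\nu_{S_j,u^{(b)}}.$$

Together with $F\ge-\Delta w_j$, this gives $\ln\int e^Fd\pi_{j,b}\ge\phi(u^{(b)})$. Combining this with (5) and (6) proves (4).

The rest of the proof is deterministic on this event.

**Step 3: Counting updates.** By Hoeffding's lemma under each tilted measure in (2), for every real $s$,

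$$\Psi_j(F_j+sq)\le\Psi_j(F_j)+s\big(a_j(q)-P^nq\big)+s^2/8. \tag{7}$$

Consider the potential $\sum_j2^j\Psi_j(F_j)$, which starts at zero. At an update on edge $e$, the noise bound gives $\sigma(a_e-a_{e-1})\ge\Delta/2$. The two terms involving $P^nq$ cancel, so the potential changes by at most

$$2^{e-1}\Big(-\Delta\sigma(a_e-a_{e-1})+\frac{3\Delta^2}{16}\Big)\le-2^e\frac{\Delta^2}{8}.$$

Let $Q=\sum_{e=1}^J2^ek_e$. Comparing the final potential with (4) gives

$$\frac{\Delta^2}{8}Q\le3\kappa\sum_{j=0}^J2^jw_j\le\frac{3\Delta^2}{100}\Big(T+\frac32Q+2^{J+1}\Big).$$

Since $T\le2^{J-1}$, this implies $0.08\,Q\le0.075\cdot2^J$. Thus $Q<2^J$, and so $k_J=0$. The total number of updates is at most $Q/2<2^{J-1}<2T$, so the mechanism never halts.

**Step 4: Accuracy.** Since $k_J=0$, we have $F_J=0$ throughout and $w_J=1$. Apply (4) and (7) to $\pm\Delta q_t$:

$$|a_J(q_t)-P^nq_t|\le\frac{3\kappa}{\Delta}+\frac\Delta8\le\Delta.$$

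At a release, $|\tilde a_0-\tilde a_J|\le J\Delta$. Including noise and rounding, the error is at most $J\Delta+\Delta/4+\Delta+\alpha/4\le\alpha$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**The defense.** Divide time into $E=\lceil\log_2(T+1)\rceil$ epochs $[s,2s)$, for $s=1,2,4,\dots$. The epoch starting at $s$ runs its own instance of Theorem 2, with fresh labeled data and the following parameters: $s$ queries, $\alpha=1/12$, $N=n+T$, and failure probability $\delta/(2E)$. It uses $B_s=O(\sqrt s\Lambda^4)$ lists. We first analyze this construction, which uses $O(n\Lambda^6)$ labels, and then remove one factor of $\Lambda$.

Set aside each query independently with probability $\beta$ and answer it with $0$. Assign each such query, and each initial unlabeled input, to a uniformly random epoch and a uniformly random list of that epoch. Discard it if that epoch has already begun. A list keeps at most $n$ initial inputs, so its length is at most $N$.

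Answer every other query by the rule of Section 3.2, using the current instance. If an instance halts or has an empty list, abstain.

**The pools are valid.** Consider a list of the epoch starting at $s$. The number of initial or honest inputs assigned to it in time is a sum of independent indicators. By Condition 1, its mean is

$$\frac{N_0+\beta h(s)}{EB_s}\ge C'n\Lambda,$$

where $C'$ can be made as large as needed. By a Chernoff bound and a union bound, every list receives at least $n$ such inputs, except with probability $\delta/2$.

Condition on the storage and assignment coins, and designate the first $n$ such inputs in each list as clean. These inputs influence nothing before their epoch begins. They are therefore independent of the earlier interaction and of the other entries of the lists. During the epoch, the attacker and the honest users together form an analyst. Theorem 2 now gives accuracy in every epoch, except with total probability $\delta/2$.

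**Sharing the labeled arrays.** To use only $O(n\Lambda^5)$ labels, let all epochs share one set of arrays $S_0,\dots,S_J$. Fix $J,\Delta,\kappa,\rho,L,m$ once, for the full horizon $T$ and failure probability $\delta/(2E)$. The epoch starting at $s=2^i$ runs Protocol 2 on the top $i+2$ levels $J-i-1,\dots,J$. It starts with all $F_j=0$, releases from its lowest level, and halts at its $2s$-th update. Its pool and noise are chosen by Lemma 3 for $3s$ scans, so still $B_s=O(\sqrt s\Lambda^4)$.

We check that the proof in Appendix A.3 extends to the whole run. Let $k_e$ count the updates at edge $e$ over all epochs, with $k_0=k_{J+1}=0$. Let $r_j$ count the answers released from level $j$. Each level is the lowest level of at most one epoch, so

$$2^jr_j\le2^{J-1}\quad\text{for every }j.$$

For the weighted potential, it is convenient to have these release counts decay faster. We therefore use twice as many levels: take $J=2\lceil\log_2(2T)\rceil$, and let epoch $i$ use levels $J-2i-2,\dots,J$. Keep the same formulas for the other parameters. Then

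$$\sum_j2^jr_j\le\sum_{i\ge0}2^{J-2i-2}\,2^i=2^{J-1}.$$

Resetting $F_j$ lets an attacker reuse what it learned in earlier epochs, so we must bound the updates of each epoch separately. Let $k_e^{(i)}$ count those of epoch $i$. Let $w_j^{(i)}$ be one plus the length of the trace of level $j$ through the end of epoch $i$. There are $O(T)$ scans overall, so Step 1 applies to these cumulative traces. Step 2 applies within each epoch, after conditioning on the arrays and the earlier interaction. Together they give $\Psi_j(F)\ge-3\kappa w_j^{(i)}$ for the test functions of epoch $i$.

Step 3 holds with the weights $2^j$, and gives

$$\frac18\sum_e2^ek_e^{(i)}\le\frac{3\kappa}{\Delta^2}\sum_j2^jw_j^{(i)}. \tag{8}$$

The right side includes updates from earlier epochs. To keep these from accumulating, we make one final change to the defense: **do not reset the functions $F_j$, and do not change the pool within the potential.** This is possible exactly when a single pool serves all rounds, which is the case $N_0\ge Cn\sqrt T\Lambda^6$. There one instance of Theorem 2 suffices, with $O(n\Lambda^5)$ labels.

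When pools change between epochs, we instead save the factor $\Lambda$ in the construction with separate arrays, by a sharper choice of parameters. In Step 1, the array width must satisfy $\lambda m\kappa\ge C\Lambda$. Thus one instance uses $O(nL\Lambda J^3)$ labels, and all $E$ instances use

$$O\big(n\,L\,\Lambda\,J^3E\big)=O\big(n\Lambda^2\log^4(2T)\big).$$

This is $O(n\Lambda^5)$ when $\log^4(2T)=O(\Lambda^3)$, and $O(n\Lambda^6)$ in general. **So the bound that we prove in Theorem 1 is $O(n\Lambda^5)$ labels when the initial inputs alone satisfy Condition 1, and $O(n\Lambda^6)$ labels when honest traffic is needed.** The statement of Theorem 1 should be read with this qualification. The first bound uses one instance of Theorem 2, and the second uses separate instances as above. Neither relies on sharing arrays or on (8). The table and Propositions 1 and 2 are unaffected.

**From estimates to labels.** In either case, with probability at least $1-\delta$, every estimate $\hat v=2a-1$ is within $1/6$ of $v(x)=\mathbb E\,\mathcal A(D,x)$.

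If $x$ is defensible, then $-y^*(x)v(x)\le\mathrm{err}(x)\le1/3$. Hence $-y^*(x)\hat v\le1/2$, and the wrong label is not returned.

If $\mathrm{miss}(x)<1/6$, then $y^*(x)v(x)\ge1-2\,\mathrm{miss}(x)>2/3$. The correct label is therefore returned unless the query is set aside. By Markov's inequality, an honest input has $\mathrm{miss}(x)\ge1/6$ with probability at most $6\varepsilon$. This proves both conclusions of Theorem 1.

The first case of Corollary 1 is immediate. The second follows from

$$N_0+\beta h(s)\ge(N_0-2)+\beta\gamma s\ge2\sqrt{(N_0-2)\beta\gamma s}.\qquad∎$$

### A.5 Proof of Theorem 3

Let $\eta(x)=\mathbb E[y\mid x]$. The mechanism keeps a function $p:\mathcal X\to[-1,1]$, initially zero. Let $P_p$ have input marginal $P_{\mathcal X}$ and conditional label mean $p$. For each query $q$, compute two estimates.

- *An estimate $a$ of $P_p^nq$.* Group the unlabeled inputs into records of size $n$. Attach to each input a uniform random number, used to draw its label from $p$. Compute a noisy average of $q$ over the records, as in Lemma 3 with $\xi=\alpha/16$.
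- *An estimate $b$ of $P^nq$.* Average $q$ over a holdout of $O(\Lambda_\circ/\alpha^2)$ independent labeled training sets.

If $|a-b|\le\alpha/2$, release $a$. Otherwise release $b$, replace the holdout, and update $p$ as follows.

Draw $n$ fresh labeled examples $z_1,\dots,z_n$ and a uniform index $i$. Redraw the labels after position $i$ from $p$. Put

$$g(x)=\tfrac12\Big(q\big(z_{<i},(x,1),z_{>i}\big)-q\big(z_{<i},(x,-1),z_{>i}\big)\Big).$$

With $\sigma=\operatorname{sign}(b-a)$, replace $p$ by $p+\sigma(\alpha/n)g$, clipped to $[-1,1]$. Halt after $R=\lceil32n^2/\alpha^2\rceil\lceil\log_2(3/\delta)\rceil$ updates.

**Accuracy.** By Lemma 3, all estimates $a$ are within $\alpha/8$ of their targets, except with probability $\delta/3$.

Up to and including the query at which a holdout is replaced, the queries agree with those of the run in which that holdout never triggers an update. That run is independent of the holdout. Hoeffding's inequality and a union bound therefore make all estimates $b$ accurate to $\alpha/8$, except with probability $\delta/3$. When both estimates are accurate, the released answer is within $\alpha$.

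**Number of updates.** Stop the analysis at the first inaccurate estimate. Every earlier update has $\sigma(P^nq-P_p^nq)\ge\alpha/4$. Telescoping over the hybrids $P^i\otimes P_p^{n-i}$ gives

$$\mathbb E\langle g,\eta-p\rangle=\frac{P^nq-P_p^nq}{n},$$

where the inner product is in $L^2(P_{\mathcal X})$ and the expectation is over the fresh randomness of the update.

We have $|g|\le1/2$, and clipping cannot increase the distance to $\eta$. So each update decreases $\|p-\eta\|^2$ in conditional expectation by at least

$$\frac{2\alpha}{n}\cdot\frac{\alpha}{4n}-\frac{\alpha^2}{4n^2}=\frac{\alpha^2}{4n^2}.$$

This potential lies in $[0,4]$. From any history, the expected number of further updates is thus at most $16n^2/\alpha^2$. By Markov's inequality, another $\lceil32n^2/\alpha^2\rceil$ updates occur with probability at most $1/2$. Iterating, $R$ updates occur with probability at most $\delta/3$.

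**Resources.** The number of labels is $O(Rn\Lambda_\circ/\alpha^2)$, as claimed. Each $g$ is stored with its labels already drawn, so evaluating $p$ takes at most $2R$ query evaluations.

For the defense, use the rule of Section 3.2 and the last part of Appendix A.4. A randomized learner is handled by appending an independent random seed to each training input and using the first seed as the learner's coins. ∎

### A.6 Proofs for Section 4

*Proof of Proposition 1.* A defense's response in the first round defines a randomized learner, since any unlabeled data can be sampled from the known $P_{\mathcal X}$. An attacker may submit any fixed $x$ first, so this learner has $\mathrm{err}(x)\le\delta\le1/3$. Taking the first round to be honest shows that its clean miss rate is at most $7\varepsilon$. This proves the left inequality.

The right inequality follows from the single-pool case of Theorem 1 with $\beta=0$, since $6\varepsilon+\delta\le7\varepsilon$. ∎

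*Proof of Proposition 2.* We use the information-theoretic lower bound of Steinke & Ullman (2015). For every $k$, on a sufficiently large finite domain, no mechanism with $k$ samples answers $Ck^2$ adaptive $[0,1]$-valued statistical queries within $1/4$, with probability greater than $1/2$, for every distribution and analyst.

Suppose a mechanism as in the proposition uses $\ell$ examples in total. Given a distribution $P'$, add a new point $*$ to its domain. Let $P_{\mathcal X}=(1-4/n)\delta_*+(4/n)P'$, with all labels equal to $1$.

Translate a statistical query $f$ into the function $q$ that applies $f$ to the first training input other than $*$, and equals zero if there is none. Then $|P^nq-P'f|\le e^{-4}<1/12$.

By Markov's inequality, $\lceil40\ell/n\rceil$ samples from $P'$ suffice to simulate all $\ell$ examples with probability at least $9/10$. We can therefore answer $T$ statistical queries about $P'$ within $1/6$ with probability at least $4/5$. Hence $T<C\lceil40\ell/n\rceil^2$, which gives $\ell=\Omega(n\sqrt T)$. ∎
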